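# A Rigidity-based Characterization of Tight Relaxations for the Wahba Problem with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

QUASAR, the semidefinite relaxation of the robust Wahba problem due to Yang and Carlone, carries one redundant constraint for each pair of its $N$ measurements. This work determines which of these constraints are needed. Our first contribution is to show that each constraint acts as a bar in a bar-and-joint framework. Keep only the constraints on the edges of a graph, and let the truncation threshold $c$ tend to zero. The relaxation tolerates any $m$ generic outliers and noise of order $c$ *if and only if* the framework stays infinitesimally rigid after deleting any $m$ joints. For generic vectors the minimum number of constraints is therefore $2N-3$ without outliers, and $\lceil (m+2)N/2\rceil$ for $m\ge3$ and large $N$. The second contribution concerns flexible frameworks, which tolerate only noise of order $c^2$. We compute the limit law of their relaxation gap. In particular, QUASAR itself fails on coplanar vectors with no outliers and arbitrarily small noise. No increase of the degree in the rotation repairs this, but one extra clone does. Our third contribution is a guarantee that is uniform in $N$: at any fixed outlier rate, $O(N\log N)$ random constraints suffice for well-spread inliers and separated outliers.

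## 1. Introduction

The *robust Wahba problem* asks for the rotation that aligns vectors $a_i\in\mathbb R^3$ with vectors $b_i\in\mathbb R^3$ when many of the pairs are wrong. Its Truncated Least Squares (TLS) formulation is

$$f^\star=\min_{R\in SO(3)}\ \sum_{i=1}^N\min\big(|b_i-Ra_i|^2,\ c^2\big).\tag{1}$$

The threshold $c$ is set to a fixed multiple of the inlier noise level.

Yang and Carlone [1] attach to each measurement a *clone* $\pm q$ of the unknown quaternion and relax the resulting problem to a semidefinite program (SDP). The naive relaxation performs poorly. They obtain QUASAR by requiring the $4\times4$ block of every pair of clones to be symmetric, and they observe tightness with 95% outliers. These redundant constraints amount to about $3N^2$ scalar equations and dominate the cost of solving the SDP.

This paper asks *which pairs need the constraint*. The tightness theorem of [1] cannot decide this, since it concerns noiseless and outlier-free data, where no pair does. We therefore study the regime in which the method is used, with noise proportional to $c$.

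**Contribution.** Our first contribution (Section 4) is an exact answer. The tolerated noise is of order $c$ if the retained pairs form an infinitesimally rigid framework on the inliers, and at most of order $c^2$ otherwise. This turns the selection of constraints into a solved problem of graph theory.

The second contribution (Section 5) is to compute the value of the relaxation to leading order in the noise. For large $N$, the naive relaxation loses about two thirds of the optimal cost. QUASAR loses about one third when the vectors are coplanar, and so does its rotation-matrix counterpart. We also give a repair.

The third contribution (Section 6) is to remove the dependence of the constants on $N$. Random graphs with $O(N\log N)$ edges suffice at any fixed outlier rate, and this order is optimal for graphs chosen before seeing the data. Graphs of treewidth $o(N)$ do not suffice.

All proofs are in the Supplementary Material.

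## 2. Related Work

### 2.1 Relaxations of the robust Wahba problem

**Tightness Guarantees.** The closest work is by Peng, Fazlyab, and Vidal [4], who analyze the naive relaxation. They prove tightness when the noise is small enough and every outlier can be rejected by comparing $|a_j|$ with $|b_j|$. The outlier-free case of our $\Omega(c^2)$ bound is a result of the same kind as their Theorem 3.7. They do not treat the pairwise constraints. Cifuentes *et al.* [5] give a general theory of tightness under small perturbations, and Carlone [6] bounds the estimation error of moment relaxations. To our knowledge, no earlier result characterizes when the tolerated noise is proportional to $c$.

**Selection of Constraints.** QUASAR is used in TEASER [2] and is generalized in [3]. Dümbgen *et al.* [7] find numerically that subsets of the redundant constraints often suffice. Subramanian *et al.* [8] exploit chordal sparsity to speed up certifiable estimation.

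### 2.2 Rigidity

We use the characterization of generic rigidity in the plane [9], the coning theorem [10], and extremal results on rigidity under vertex deletion [11–13]. Rigidity is known to govern SDPs for network localization [14] and multi-patch registration [15]. In those works the graph records which measurements exist. Here it is a modeling choice that leaves problem (1) unchanged.

Our treatment of outliers combines the pairwise angle test of [16] with the argument behind Lovász theta certificates for planted cliques [17]. Our sampling argument follows the symmetrization method for $\ell_1$ embeddings [18].

## 3. Problem Formulation: Binary Cloning on a Graph

We assume that $N\ge2$ and that the $a_i$ are nonzero and pairwise non-parallel. After rescaling, $|a_i|\le1$ and $0<c\le1$. We write $|\cdot|$ for the Euclidean norm, also of a tuple of vectors.

### 3.1 The relaxation

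Identify $\mathbb R^3$ with the pure quaternions. Let $Q_i$ be the matrix of the quadratic form $q\mapsto|b_iq-qa_i|^2$. For a unit quaternion $q$ with rotation $R$, this form equals $|b_i-Ra_i|^2$.

**Problem 1 (Relaxation on a Graph).** *For a graph $G$ on $\{1,\dots,N\}$, the program $\mathrm{SDP}(G)$ is*

$$\begin{aligned}f_G=\min_{W\succeq0}\ &\sum_{i=1}^N\operatorname{tr}(Q_iW_{ii})+c^2(1-\operatorname{tr}W_{ii})\\ \text{subject to }\ &\operatorname{tr}W_{00}=1,\qquad W_{0i}=W_{ii}\ \ (1\le i\le N),\\ &W_{ij}=W_{ij}^{\mathsf T}\ \ (ij\in G),\end{aligned}\tag{2}$$

*where $W$ has $4\times4$ blocks $W_{ij}$, $0\le i,j\le N$.*

Here $W_{ij}$ stands for $x_ix_j^{\mathsf T}$, with $x_0=q$ and $x_i\in\{0,q\}$. Hence $f_G\le f^\star$. We call the relaxation *tight* if $f_G=f^\star$. We call it *exact* if, in addition, its solution is unique and has rank one.

**Remark 1 (QUASAR and the Naive Relaxation).** The clones of [1] are $q_i=2x_i-x_0$. Under this substitution, (2) on the complete graph is QUASAR. On the empty graph, (2) has the same value as the naive relaxation (*cf.* [4]). Indeed, symmetrizing each $(q,q_i)$ block of a naive solution preserves the cost and the positivity of the $8\times8$ submatrix on $(q,q_i)$. The remaining blocks can then be completed, because a star is chordal [23].

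**Remark 2 (Higher Degree in the Rotation).** Let $\nu(q)=q^{\otimes r}$ and $\mathcal H=\operatorname{span}\{\nu(q)\nu(q)^{\mathsf T}\}$. The *order-$r$* version of (2) has blocks acting on $\operatorname{span}\nu(\mathbb R^4)$. It requires the diagonal blocks and the edge blocks to lie in $\mathcal H$, and it evaluates the cost after a partial trace over $r-1$ factors. This partial trace maps feasible points to feasible points of (2), so

$$f_G\le f_G^{(r)}\le f^\star.$$

For complete $G$, all valid linear equalities are imposed. The case $r=2$ corresponds to the basis $[1;R;\theta;\theta\otimes R]$ of [3], where $\theta$ collects the binary variables.

### 3.2 Noise tolerance and frameworks

An *instance* consists of a rotation $R^\circ$, a set $I$ of $k\ge2$ inliers, and vectors $b_j$ for the set $O$ of $m=N-k$ outliers. The inliers are $b_i=R^\circ a_i+\eta_i$. The instance is *generic* if, at $\eta=0$,

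$$b_i\cdot b_j\ne a_i\cdot a_j\qquad\text{for all }j\in O,\ i\ne j.$$

This holds almost surely for independent outliers with a density on the sphere or in space.

**Definition 3 (Noise Tolerance).** *For a given instance, $\beta_G(c)$ is the supremum of the $\beta\in[0,c]$ such that $\mathrm{SDP}(G)$ is tight whenever $\max_i|\eta_i|\le\beta$. It is $0$ if there is no such $\beta$.*

**Preliminaries on Rigidity.** For a vertex set $S$, place a joint at each $a_i$, $i\in S$. Join it by bars to a pinned origin and to its neighbors in $G[S]$. The space $\mathcal F_S$ of *flexes* consists of the tuples $(\varphi_i)_{i\in S}$ with

$$\varphi_i\cdot a_j+\varphi_j\cdot a_i=0\qquad\text{whenever }ij\in G[S]\text{ or }i=j.\tag{3}$$

It contains the space of *trivial* flexes $\mathcal T_S=\{(t\times a_i)_{i\in S}:t\in\mathbb R^3\}$. We call $S$ (infinitesimally) *rigid* if $\mathcal F_S=\mathcal T_S$, and *flexible* otherwise.

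A *stress* on $S$ is a symmetric matrix $\Omega$ supported on the diagonal and the edges of $G[S]$. It *resolves* the load $\varepsilon=(\varepsilon_i)_{i\in S}$ if $\varepsilon_i=\sum_j\Omega_{ij}a_j$ for all $i$. The resolvable loads form $\mathcal F_S^\perp$. The *balanced* loads, those with $\sum a_i\times\varepsilon_i=0$, form $\mathcal T_S^\perp$. Thus $S$ is rigid exactly when every balanced load is resolvable.

Three examples will be used.

- If $G[S]$ is empty, then $\dim\mathcal F_S=2|S|$.
- If $G[S]$ is complete and the $a_i$ span $\mathbb R^3$, then (3) forces $\varphi_i$ to be a skew-symmetric linear function of $a_i$. So $S$ is rigid.
- If $G[S]$ is complete and the $a_i$ are *coplanar*, meaning that they span a plane, then the components normal to the plane are free. The in-plane components form a common rotation. So $\dim\mathcal F_S=|S|+1$, and $S$ is flexible when $|S|\ge3$.

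## 4. Rigidity and Tightness

The residuals of a least squares fit form a balanced load. A small stress that resolves this load is an optimality certificate.

**Proposition 4 (Stress Certificate).** *Let $\hat R$ minimize $\sum_{i=1}^N|b_i-Ra_i|^2$, and put $\varepsilon_i=\hat R^{\mathsf T}b_i-a_i$. Suppose a stress of spectral norm $\omega<1$ resolves $\varepsilon$, and*

$$\max_i|\varepsilon_i|^2+\frac{\omega^2}{1-\omega}<c^2.\tag{4}$$

*Then $\mathrm{SDP}(G)$ is exact. If $G$ is complete and the $a_i$ span $\mathbb R^3$, a resolving stress exists with $\omega=\|EA^+\|$, where $A$ and $E$ have rows $a_i$ and $\varepsilon_i$.*

For unit vectors with $A^{\mathsf T}A=\frac N3 \mathrm I_3$, this $\omega^2$ is at most three times the mean squared residual. Condition (4) then asks for little more than a threshold above all residuals.

Our main theorem allows any number of outliers and gives the converse.

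**Theorem 5 (Rigidity Dichotomy).** *Fix a generic instance and a graph $G$ in which every outlier has degree at least $m+1$. As $c\to0$,*

$$\beta_G(c)=\begin{cases}\Theta(c)&\text{if the inlier set is rigid,}\\ \Theta(c^2)&\text{if the inlier set is flexible.}\end{cases}$$

*For noise within the lower bounds, $\mathrm{SDP}(G)$ is exact and returns the least squares fit of the inliers. The upper bound $O(c^2)$ holds without the degree assumption. The same bounds on the tolerance hold at every fixed order $r$.*

The degree assumption is automatic when $G$ is complete or $m=0$. The constants depend on the vectors, the instance, $G$, and $r$.

**Corollary 6 (Number of Redundant Constraints).** *Let $0\le m\le N-2$. Then $\beta_G(c)=\Theta(c)$ for every generic instance with $m$ outliers if and only if every set of $N-m$ vertices is rigid. For generic directions $a_i$, the least number of edges of such a graph is as follows, where $N$ is large in terms of $m$ when $m\ge1$.*

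| Outliers | $m=0$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|---|
| Edges | $2N-3$ | $2N-1$ | $2N+2$ | $\lceil(m+2)N/2\rceil$ |

For example, with $N=100$ and no outliers, 197 of the 4950 pairs suffice, and no 196 pairs do.

## 5. Relaxation Gap and Coplanar Vectors

Problem (1) can explain only the part of the noise that is a trivial flex. The relaxation explains every flex.

**Theorem 7 (Relaxation Gap).** *Suppose there are no outliers, and choose coordinates in which $R^\circ=\mathrm I_3$. Let $\mathcal F$ and $\mathcal T$ be the spaces of flexes and trivial flexes of the whole framework. There are $\kappa,C>0$, depending only on $G$, the $a_i$, and $r$, such that $|\eta|\le\kappa c$ implies*

$$\big|f^\star-\operatorname{dist}(\eta,\mathcal T)^2\big|\le C|\eta|^3,\qquad\big|f_G^{(r)}-\operatorname{dist}(\eta,\mathcal F)^2\big|\le Cc^2|\eta|.$$

*Let $d=\dim\mathcal F-3>0$ and $\eta\sim\mathcal N(0,\sigma^2\mathrm I_{3N})$. If $\sigma/c\to0$ and $c^2/\sigma\to0$, then, in distribution,*

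$$\frac{f^\star-f_G^{(r)}}{f^\star}\ \longrightarrow\ \mathrm{Beta}\Big(\frac d2,\ \frac{3N-3-d}{2}\Big).$$

The limit has mean $d/(3N-3)$. For the naive relaxation $d=2N-3$. For QUASAR on coplanar vectors $d=N-2$. Such vectors arise, for example, as differences of points on a flat surface.

The failure on coplanar vectors persists when $c/\sigma$ is fixed, which is the choice recommended in [1].

**Corollary 8 (Failure on Coplanar Vectors).** *Let the $a_i$ be coplanar, and consider QUASAR at any fixed order $r$.*

1. *Its tolerance is $\Theta(c^2)$ on every generic instance with at least three inliers.*
2. *Suppose there are no outliers, $\eta\sim\mathcal N(0,\sigma^2\mathrm I_{3N})$, and $c=\bar c\sigma$ with $\bar c$ fixed. Consider the event that the relaxation is tight and some minimizer of (1) has at least three residuals of size at most $c$. Its probability tends to zero as $\sigma\to0$.*

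The remedy is to raise the degree in the binary variables, and one product is enough.

**Proposition 9 (Repair by One Clone).** *Add to QUASAR a clone $x_*$, standing for $q$ if measurements 1 and 2 are both accepted and for $0$ otherwise. That is, add a block row and column with*

$$W_{0*}=W_{1*}=W_{2*}=W_{**}=W_{12},\qquad W_{i*}=W_{i*}^{\mathsf T}\ \text{ for all }i.$$

*The resulting relaxation has tolerance $\Theta(c)$ on every generic instance in which 1 and 2 are inliers.*

If the inliers are unknown, one may add such clones for several pairs. One pair of inliers among them suffices.

## 6. Sparse Relaxations for Large Problems

The next result is non-asymptotic, and its constants do not depend on $N$. Call a pair $\{i,j\}$ that contains an outlier a *false match* if

$$|a_i\cdot a_j-b_i\cdot b_j|\le200\,cN/k.$$

**Theorem 10 (Random Redundant Constraints).** *For each $\lambda\in(0,1/3]$ there is a constant $C_\lambda$ with the following property. Suppose $|a_i|=1$ and $|b_i|\le2$ for all $i$, and*

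1. *$\sum_{i\in I}a_ia_i^{\mathsf T}\succeq\lambda k\,\mathrm I_3$;*
2. *$|\eta_i|\le c/C_\lambda$ for all $i\in I$;*
3. *each measurement belongs to at most $k/100$ false matches.*

*Let $G$ contain each pair independently with probability $\rho$, where*

$$1\ge\rho\ge C_\lambda\Big(\frac{\log N}{k}+\frac{N}{k^2}\Big).$$

*Then, with probability at least $1-1/N$, $\mathrm{SDP}(G)$ is exact and returns the least squares fit of the inliers.*

At inlier rate $p=k/N$, the smallest admissible $\rho$ gives $O(p^{-1}N\log N+p^{-2}N)$ edges in expectation. Only the graph is random. The data may be adversarial within the three conditions.

**Remark 11 (Optimality).** Let each measurement be an inlier independently with probability $p\le1/2$. A vertex of degree $D$ is an inlier with no inlier neighbor with probability $p(1-p)^D$. A rigid set of two or more vertices has no isolated vertex. So if a fixed graph makes the inliers such a set with probability $1-1/N$, its minimum degree is at least $\log(pN)/(2p)$. For fixed $p$, the order $N\log N$ is therefore necessary.

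Although few constraints are needed, they cannot follow a pattern that decomposes into small blocks.

**Proposition 12 (Treewidth Obstruction).** *Suppose there are no outliers and $|a_i|=1$. Suppose that for some $\alpha>0$ and every unit vector $n$, at most $N/8$ indices have $|n\times a_i|<\alpha$. If $G$ has treewidth $w$ with $w+1\le N/12$, then*

$$\limsup_{c\to0}\frac{\beta_G(c)}{c}\le\frac6\alpha\sqrt{\frac{w+1}{N}}.$$

A chordal decomposition of (2) contains a semidefinite block of size at least $w+1$. A tolerance that is uniform in $N$ thus forces a block of size $\Omega(N)$.

## 7. Conclusions

The redundant constraints of QUASAR are bars of a framework, and its rigidity decides whether the relaxation tolerates noise proportional to the threshold. This gives the minimum number of constraints, a failure on coplanar data, and a relaxation with nearly linearly many constraints. The results are theoretical, and we report no experiments. Theorems 5 and 7 fix the geometry and let the noise vanish, so they do not locate the noise level at which a given dataset fails. We have not optimized the constants in Theorem 10.

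---

# Supplementary Material

Constants $C$ and $O(\cdot)$ never depend on $c$ or on the noise. Outside Section E, they may depend on the vectors, the instance, $G$, and $r$.

## A. Proof of Proposition 4

We first derive identities that allow outliers, for use in later sections.

**Feasible points.** Write a feasible $W$ as $W_{ij}=\mathbb E\,x_ix_j^{\mathsf T}$ for random quaternions $x_0,\dots,x_N$. Put $\langle x,y\rangle=\mathbb E\,x\cdot y$, $\|x\|^2=\langle x,x\rangle$, and $u_i=x_0-x_i$. The constraint $W_{0i}=W_{ii}$ gives

$$\mathbb E\,u_ix_i^{\mathsf T}=0,\qquad W_{00}=\mathbb E\,x_ix_i^{\mathsf T}+\mathbb E\,u_iu_i^{\mathsf T},\qquad\|x_i\|^2+\|u_i\|^2=1.\tag{A1}$$

For pure quaternions $a,a'$, the bilinear forms $(ax)\cdot(a'x')$ and $(xa)\cdot(x'a')$ both equal $(a\cdot a')\,x\cdot x'$ plus a skew-symmetric form. Skew forms vanish on symmetric blocks. Hence, if $ij\in G$ or $i=j$,

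$$\langle ax_i,a'x_j\rangle=\langle x_ia,x_ja'\rangle=(a\cdot a')\langle x_i,x_j\rangle.\tag{A2}$$

**The cost.** Let $\hat R$, with quaternion $\hat q$, be a least squares fit of the inliers. Replacing $b_i$ by $\hat R^{\mathsf T}b_i$ and $x_i$ by $\hat q^{-1}x_i$, we may assume $\hat R=\mathrm I_3$. For $i\in I$ put $\varepsilon_i=b_i-a_i$, and let $\bar\varepsilon=\max|\varepsilon_i|$. By first-order optimality, $\varepsilon$ is balanced.

Set $\tilde b_i=a_i$ on $I$ and $\tilde b_i=b_i$ on $O$, and define

$$y_i=x_ia_i-\tilde b_ix_i,\qquad Y^2=\sum_{i=1}^N\|y_i\|^2,\qquad U^2=\sum_{i\in I}\|u_i\|^2,\qquad X^2=\sum_{j\in O}\|x_j\|^2.$$

Let $\hat f=\sum_I|\varepsilon_i|^2+mc^2$, so that $\hat f\ge f^\star$. For inliers, $b_ix_i-x_ia_i=\varepsilon_ix_i-y_i$. Expanding the square and using (A1),

$$\operatorname{cost}(W)-\hat f=Y^2+\sum_{i\in I}(c^2-|\varepsilon_i|^2)\|u_i\|^2-c^2X^2-2\Lambda,\qquad\Lambda=\sum_{i\in I}\langle\varepsilon_ix_i,y_i\rangle.\tag{A3}$$

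**Exactness criterion.** Suppose that for all feasible $W$, (A3) is at least a positive definite form in $(Y,U)$, and $X^2\le C(Y^2+U^2)$. Then $f_G\ge\hat f\ge f^\star\ge f_G$, and every optimum has $Y=U=X=0$. So $x_i=x_0$ on $I$ and $x_j=0$ on $O$. Moreover $x_0$ commutes with two non-parallel vectors, so it is real. Thus $W$ is unique and has rank one, and the relaxation is exact.

**Lemma A1 (Bounds on $\Lambda$).**

1. *If a stress $\Omega$ on $I$ of norm $\omega$ resolves $\varepsilon$, then $2|\Lambda|\le\omega(Y^2+2YU)$.*
2. *For every graph, $|\Lambda|\le C\bar\varepsilon\,(Y^2+U^2)$.*

*Proof.* (1) Let $i,j\in I$ be adjacent or equal. By (A2), $\langle x_ia_i,x_ja_j\rangle=\langle a_ix_i,a_jx_j\rangle$. Substituting $x_ia_i=y_i+a_ix_i$ gives

$$\langle y_i,y_j\rangle+\langle y_i,a_jx_j\rangle+\langle a_ix_i,y_j\rangle=0.\tag{A4}$$

Since $y_i$ is linear in $x_i$, (A1) gives

$$\langle\varepsilon_ix_i,y_i\rangle=\langle\varepsilon_ix_0,y_i\rangle=\sum_j\Omega_{ij}\langle a_jx_j+a_ju_j,\ y_i\rangle.$$

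Sum over $i$, and use (A4) and the symmetry of $\Omega$:

$$2\Lambda=-\sum_{i,j}\Omega_{ij}\langle y_i,y_j\rangle+2\sum_{i,j}\Omega_{ij}\langle y_i,a_ju_j\rangle.$$

The claim follows from $\|a_ju_j\|\le\|u_j\|$.

(2) Write $x=s+v$ with $s$ real and $v$ pure. Then $xa_i-a_ix=2v\times a_i$, and

$$h_i(x):=(\varepsilon_ix)\cdot(xa_i-a_ix)=2s\,v\cdot(a_i\times\varepsilon_i)+2(\varepsilon_i\times v)\cdot(v\times a_i).$$

By (A1), $\Lambda=\sum_I\mathbb E[h_i(x_0)-h_i(u_i)]$. As $\varepsilon$ is balanced, $|\Lambda|\le2k\bar\varepsilon\|v_0\|^2+2\bar\varepsilon U^2$, where $v_0$ is the pure part of $x_0$. Finally, two inlier vectors are non-parallel, so by (A1)

$$\|v_0\|^2\le C\sum_I\|2v_0\times a_i\|^2\le C(Y^2+4U^2).\qquad\square$$

*Proof of Proposition 4.* Take $I=\{1,\dots,N\}$, so that $X=0$. By Lemma A1(1), expression (A3) is at least

$$(1-\omega)Y^2-2\omega YU+(c^2-\bar\varepsilon^2)U^2,$$

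which is positive definite under (4).

For the last claim, balance means that $A^{\mathsf T}E$ is symmetric. Hence $At\mapsto Et$ is a symmetric operator from the range of $A$ into $\mathbb R^N$, of norm $\|EA^+\|$. By Krein's theorem, a symmetric operator defined on a subspace has a symmetric extension of the same norm (see [21]). This extension is the required stress. $\square$

## B. Proofs of Theorem 5 and Corollary 6

### B.1 Lower bounds on the tolerance

Put $e_i=\|u_i\|$ on $I$ and $e_i=\|x_i\|$ on $O$. Let $\Delta_{ij}=a_i\cdot a_j-\tilde b_i\cdot\tilde b_j$ and $B=\max(1,\max_O|b_j|)$.

**Lemma A2 (Conflicting Pairs).** *If $ij\in G$ and $j\in O$, then*

$$|\Delta_{ij}|\,|\langle x_i,x_j\rangle|\le B(e_i+e_j)(\|y_i\|+\|y_j\|).$$

*Proof.* By (A2),

$$\Delta_{ij}\langle x_i,x_j\rangle=\langle x_ia_i,x_ja_j\rangle-\langle\tilde b_ix_i,\tilde b_jx_j\rangle=\langle y_i,x_ja_j\rangle+\langle\tilde b_ix_i,y_j\rangle.$$

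In absolute value, the first term is at most $e_j\|y_i\|$. If $i\in O$, the second is at most $Be_i\|y_j\|$. If $i\in I$, write $x_i=x_j+u_j-u_i$. The contribution of $u_j$ vanishes by (A1), and the rest is at most $(e_i+e_j)\|y_j\|$. $\square$

Let $\beta=\max|\eta_i|$. Optimality of the fit gives $\bar\varepsilon\le\sqrt k\,\beta$. By genericity, for small $\beta$ the $|\Delta_{ij}|$ with $j\in O$, $i\ne j$, are bounded away from zero.

Choose the inlier $i_0$ with the largest $\|u_{i_0}\|$. Start $k-1$ classes, each containing one of the other inliers. Every outlier has at most $k-2$ non-neighbors. We can therefore insert the outliers one at a time so that each class remains a clique of $G$.

For a class with inlier $i$ and outliers $O_i$, the identity $\langle x_0,x_j\rangle=\|x_j\|^2$ gives

$$0\le\Big\|u_i-\sum_{j\in O_i}x_j\Big\|^2=\|u_i\|^2-\sum_{j\in O_i}\|x_j\|^2+2\sum_{\{j,l\}\subseteq O_i\cup\{i\}}\langle x_j,x_l\rangle.$$

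Summing over the classes and applying Lemma A2 yields $X^2\le(1-\frac1k)U^2+C(X+U)Y$. By Young's inequality,

$$X^2\le\Big(1-\frac1{2k}\Big)U^2+CY^2.$$

Inserting this in (A3),

$$\operatorname{cost}(W)-\hat f\ge(1-Cc^2)Y^2+\Big(\frac{c^2}{2k}-k\beta^2\Big)U^2-2\Lambda.\tag{A5}$$

If $I$ is rigid, a stress of norm at most $C\beta$ resolves $\varepsilon$. By Lemma A1(1), the right side of (A5) then dominates a positive definite form when $\beta\le\kappa c$ and $\kappa,c$ are small. For arbitrary $I$, Lemma A1(2) gives the same conclusion when $\beta\le\kappa c^2$. The exactness criterion proves both lower bounds. They pass to order $r$ by Remark 2.

### B.2 Upper bound for flexible frameworks

**Lemma A3 (Feasible Point from a Flex).** *Let $b_i=a_i+\eta_i$ on a set $S$, with $\sigma:=|\eta_S|\le1$. Then*

$$f_G^{(r)}\le\operatorname{dist}(\eta_S,\mathcal F_S)^2+(N-|S|)c^2+C(\sigma^3+c^2\sigma).$$

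*Proof.* Set all blocks involving a measurement outside $S$ to zero. This contributes $(N-|S|)c^2$ to the cost. Below, $i,j\in S$.

**One rotation per edge.** Let $\varphi$ be the projection of $\eta_S$ on $\mathcal F_S$. Since $\varphi_i\perp a_i$, we can write $\varphi_i=2t_i\times a_i$ with $t_i\perp a_i$ and $t_i=O(\sigma)$. On an edge, (3) reads

$$(t_i-t_j)\cdot(a_i\times a_j)=0.$$

So the lines $t_i+\mathbb Ra_i$ and $t_j+\mathbb Ra_j$ meet at a point $t_{ij}=O(\sigma)$. Define quaternions and subspaces

$$p_0=1,\quad p_i=1+t_i,\quad p_{ij}=1+t_{ij},\qquad L_0=\mathbb R^4,\quad L_i=\operatorname{span}(p_i,a_i).$$

Then $p_{ij}\in L_i\cap L_j$.

For $l\in S\cup\{0\}$, let $V_l=\operatorname{span}\nu(L_l)$, and let $P_l\in\mathcal H$ be the average of $\nu\nu^{\mathsf T}$ over the unit sphere of $L_l$. It has trace one and range $V_l$. By orthogonal invariance, its nonzero eigenvalues are at least some $\gamma=\gamma(r)\in(0,1]$.

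**The matrix.** Write $\nu_l=\nu(p_l)$. For parameters $\tau,K\ge0$ set

$$\tilde W_{00}=\nu_0\nu_0^{\mathsf T}+K\tau P_0,\qquad\tilde W_{0i}=\tilde W_{ii}=\nu_i\nu_i^{\mathsf T}+\tau P_i,$$

$$\tilde W_{ij}=\begin{cases}\nu(p_{ij})\nu(p_{ij})^{\mathsf T}&ij\in G,\\ \nu_i\nu_j^{\mathsf T}&ij\notin G,\ i\ne j.\end{cases}$$

The matrix $W=\tilde W/(1+K\tau)$ satisfies all the linear constraints.

**Positivity.** It suffices to show that the matrix with blocks $H_{ll'}=\tilde W_{ll'}-\nu_l\nu_{l'}^{\mathsf T}$ is positive semidefinite. Each $H_{ll'}$ has column space in $V_l$ and row space in $V_{l'}$. On edges, this is because $p_{ij}\in L_i\cap L_j$. So we need only test vectors $z$ with $z_l\in V_l$.

For some constant $C_1$, we have $\|H_{ij}\|\le C_1\sigma$ for $i\ne j$, and $\|H_{0i}\|\le C_1\sigma+\tau$. Take $\tau=2NC_1\sigma/\gamma$ and $K=8N/\gamma^2$. Then

$$z^{\mathsf T}Hz\ge K\tau\gamma|z_0|^2+\sum_{i\in S}\Big(\frac{\gamma\tau}2|z_i|^2-4\tau|z_0||z_i|\Big)\ge\Big(K\gamma-\frac{8N}\gamma\Big)\tau|z_0|^2=0.$$

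**The cost.** Direct multiplication gives

$$b_ip_i-p_ia_i=\eta_i-\varphi_i+\eta_it_i,\qquad b_ia_i-a_ia_i=\eta_ia_i.$$

Since $p_i\perp a_i$, every unit $q\in L_i$ has $|b_iq-qa_i|=O(\sigma)$. The residual term of measurement $i$ is therefore at most

$$|\eta_i-\varphi_i+\eta_it_i|^2|p_i|^{2r-2}+O(\tau\sigma^2)=|\eta_i-\varphi_i|^2+O(\sigma^3).$$

Its remaining term is $c^2(1-\operatorname{tr}W_{ii})\le c^2K\tau=O(c^2\sigma)$. $\square$

The orbit $\{(Ra_i)_{i\in S}:R\in SO(3)\}$ is a compact smooth submanifold with tangent space $\mathcal T_S$ at $(a_i)$. So, in the notation of the lemma,

$$\min_R\sum_{i\in S}|b_i-Ra_i|^2=\operatorname{dist}(\eta_S,\mathcal T_S)^2+O(\sigma^3).\tag{A6}$$

Now let $I$ be flexible, and take $R^\circ=\mathrm I_3$. Choose noise $\eta\in\mathcal F_I\cap\mathcal T_I^\perp$ of norm $\sigma=2Cc^2$, with $C$ from Lemma A3.

Two measurements with residual at most $c$ under one rotation satisfy $|a_i\cdot a_j-b_i\cdot b_j|\le3c$. For small $c$, genericity thus forces the set of such measurements to be a singleton or a subset of $I$. Unless it equals $I$, the TLS cost is at least $(m+1)c^2>mc^2+\sigma^2$. By (A6) and Lemma A3,

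$$f^\star=mc^2+\sigma^2+O(\sigma^3),\qquad f_G^{(r)}\le mc^2+\tfrac12\sigma^2+O(\sigma^3).$$

So the relaxation is not tight for small $c$, and its tolerance is at most $2Cc^2$. This proves Theorem 5. $\square$

### B.3 Counting constraints

Every set of $N-m$ vertices is the inlier set of a generic instance. Its rigidity is therefore necessary.

Conversely, suppose all such sets are rigid. None has an isolated vertex $j$. Otherwise we could move only joint $j$, with $\varphi_j\perp a_j$ and $\varphi_j\cdot a_i\ne0$ for another joint $i$. This flex is nontrivial, since trivial flexes satisfy (3) for all pairs. Hence every vertex has at most $N-m-2$ non-neighbors, and so has degree at least $m+1$. Theorem 5 applies.

For generic directions, the coning theorem [10] says that $S$ is rigid if and only if $G[S]$ is generically rigid in the plane. The least number of edges of a graph that remains so after deleting any $m$ vertices is $2N-3$ for $m=0$ [9]. For large $N$, it is $2N-1$ for $m=1$ [11], $2N+2$ for $m=2$ [12], and $\lceil(m+2)N/2\rceil$ for $m\ge3$ [13]. $\square$

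## C. Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Let $s=|\eta|\le\kappa c$ with $\kappa<1$. A single truncated term costs $c^2>s^2$, so $f^\star$ is the least squares value. The first estimate is then (A6). Lemma A3 gives the upper bound on $f_G^{(r)}$.

For the lower bound it suffices to take $r=1$. Write $\eta=\varphi+\varepsilon$ with $\varphi\in\mathcal F$ and $\varepsilon\in\mathcal F^\perp$. A stress of norm $\omega=O(s)$ resolves $\varepsilon$. Put $a_i'=a_i+\varphi_i$ and redefine $y_i=x_ia_i-a_i'x_i$. We still have $b_ix_i-x_ia_i=\varepsilon_ix_i-y_i$, so (A3) holds with $\hat f=|\varepsilon|^2$ and $X=0$.

For adjacent or equal $i,j$, equations (A2) and (3) give

$$\langle y_i,y_j\rangle+\langle y_i,a_j'x_j\rangle+\langle a_i'x_i,y_j\rangle=(a_i\cdot a_j-a_i'\cdot a_j')\langle x_i,x_j\rangle=-(\varphi_i\cdot\varphi_j)\langle x_i,x_j\rangle.$$

Thus (A4) holds up to an error $O(s^2+sY)$. The proof of Lemma A1(1) multiplies this error by entries of the stress, and yields

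$$2|\Lambda|\le\omega(Y^2+2YU)+O(s^3+s^2Y)\le\omega(Y^2+2YU)+\tfrac14Y^2+O(s^3).$$

For small $\kappa$ we have $\omega,\bar\varepsilon\le c/4$. Hence

$$\operatorname{cost}(W)-|\varepsilon|^2\ge\tfrac12Y^2-\tfrac c2YU+\tfrac{15}{16}c^2U^2-O(s^3)\ge-O(s^3).$$

As $|\varepsilon|=\operatorname{dist}(\eta,\mathcal F)$ and $s^3\le c^2s$, the second estimate follows.

In the Gaussian limit, $|\eta|\le\kappa c$ with probability tending to one, and both errors are $o(\sigma^2)$ in probability. The squared norms of the projections of $\eta/\sigma$ on $\mathcal F\cap\mathcal T^\perp$ and on $\mathcal F^\perp$ are independent $\chi^2$ variables with $d$ and $3N-3-d$ degrees of freedom. The relative gap converges to the first divided by their sum, which has the stated Beta law. $\square$

*Proof of Corollary 8.* Every set $S$ with $|S|\ge3$ is flexible, so part 1 follows from Theorem 5.

For part 2, take $R^\circ=\mathrm I_3$ and write $\eta=\sigma\xi$. Almost surely, $\operatorname{dist}(\xi_S,\mathcal F_S)<\operatorname{dist}(\xi_S,\mathcal T_S)$ for all such $S$. Fix such a $\xi$. If $S$ is the set of residuals of size at most $c$ at a minimizer, then (A6) and Lemma A3 give

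$$f^\star-f_G^{(r)}\ge\sigma^2\big(\operatorname{dist}(\xi_S,\mathcal T_S)^2-\operatorname{dist}(\xi_S,\mathcal F_S)^2\big)-O(\sigma^3).$$

For small $\sigma$ this is positive for all the finitely many $S$ with $|S|\ge3$. Dominated convergence finishes the proof. $\square$

## D. Proof of Proposition 9

The old blocks are feasible for QUASAR, so (A5) holds. Introduce a joint $a_*=a_1\times a_2$ with load $\varepsilon_*=0$. Put $y_*=x_*a_*-a_*x_*$ and $u_*=x_0-x_*$. The new constraints give (A1) and (A2) for the index $*$.

For $i=1,2$, we have $W_{ii}-W_{**}=\mathbb E(x_i-x_*)(x_i-x_*)^{\mathsf T}\succeq0$. So the pure part $v_*$ of $x_*$ satisfies $\|2v_*\times a_i\|\le\|y_i\|$. Since $a_1$ and $a_2$ are non-parallel, $\|y_*\|\le2\|v_*\|\le CY$. Also,

$$0\le\|x_0-x_1-x_2+x_*\|^2=\|u_1\|^2+\|u_2\|^2-\|u_*\|^2,$$

so $\|u_*\|\le U$.

The complete framework on $I\cup\{*\}$ spans $\mathbb R^3$ and is rigid. A stress of norm $O(\beta)$ therefore resolves the extended load. Lemma A1(1) on this framework gives $|\Lambda|\le C\beta(Y^2+YU)$. We conclude from (A5) as in the rigid case. $\square$

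## E. Proof of Theorem 10

We use the notation of Sections A and B.1. Let $g_{ij}$ be the indicator of $ij\in G$. Since $\rho\le1$, we may assume that $k$ is large. For large $C_\lambda$, the exceptional events below have total probability at most $1/N$.

### E.1 A small stress

Let $\beta=\max|\eta_i|$. Optimality of the fit gives $\sum_I|(\hat R-R^\circ)a_i|^2\le4k\beta^2$. By condition 1, $\|\hat R-R^\circ\|\le2\beta/\sqrt\lambda$, and hence $\bar\varepsilon\le3\beta/\sqrt\lambda$.

**The complete graph.** In this subsection all indices lie in $I$. Let $A$ have rows $a_i$, and put $\Sigma=A^{\mathsf T}A$ and $\mu=\lambda^2/3$. Let $E$ be any balanced load whose rows have norm at most one. Then $A^{\mathsf T}E$ is symmetric, and $E$ is resolved on the complete graph by

$$\Omega^0=E\Sigma^{-1}A^{\mathsf T}+A\Sigma^{-1}E^{\mathsf T}-A\Sigma^{-1}(A^{\mathsf T}E)\Sigma^{-1}A^{\mathsf T}.$$

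As $\|\Sigma^{-1}\|\le1/(\lambda k)$ and $\|A^{\mathsf T}E\|\le k$, we have $|\Omega^0_{ij}|\le1/(\mu k)$.

For tuples $z$ with $z_i\perp a_i$, define

$$s_{ij}(z)=z_i\cdot a_j+z_j\cdot a_i,\qquad|z|_1=\sum_i|z_i|,\qquad d(z)=\min_{t\in\mathcal T_I}|z-t|_1.$$

By duality, $d(z)$ is the maximum of $\sum_iE_i\cdot z_i=\sum_{i<j}\Omega^0_{ij}s_{ij}(z)$ over the loads $E$ above. Hence

$$\sum_{i<j}|s_{ij}(z)|\ge\mu k\,d(z).\tag{A7}$$

**Sampling.** Let

$$D=\sup_{|z|_1\le1}\Big|\sum_{i<j}(g_{ij}-\rho)\,|s_{ij}(z)|\Big|,$$

and let $\xi_{ij}=\xi_{ji}$ be independent random signs. Inside the expectation of a convex increasing function, symmetrization replaces $g_{ij}-\rho$ by $\xi_{ij}g_{ij}$ at the cost of a factor 2. The contraction principle [19, Theorem 4.12] removes the inner absolute values at the cost of another factor 2. Therefore, for $\tau>0$,

$$\mathbb E\,e^{\tau D}\le\mathbb E\exp\Big(4\tau\max_i\Big|\sum_{j\ne i}\xi_{ij}g_{ij}a_j\Big|\Big).$$

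Bound the Euclidean norm by the largest inner product with one of the eight vectors in $\{\pm1\}^3$, and use $\cosh x-1\le x^2$ for $|x|\le1$. For $4\sqrt3\,\tau\le1$, the right side is then at most $8k\exp(48k\rho\tau^2)$. Taking $\tau=\mu/192$,

$$\mathbb P(D>\mu\rho k/2)\le8k\exp(-\mu^2\rho k/768).$$

Suppose $D\le\mu\rho k/2$. The $s_{ij}$ vanish on $\mathcal T_I$, so (A7) gives $\sum_{ij\in G}|s_{ij}(z)|\ge\frac12\mu\rho k\,d(z)$. For our balanced load $\varepsilon$, it follows that

$$\sum_i\varepsilon_i\cdot z_i\le\bar\varepsilon\,d(z)\le h\sum_{ij\in G}|s_{ij}(z)|,\qquad h=\frac{2\bar\varepsilon}{\mu\rho k}.$$

The right side is the support function of the compact convex set of functionals $\sum_{ij\in G}\Omega_{ij}s_{ij}$ with $|\Omega_{ij}|\le h$. So one of these functionals equals the left side for all $z$. This means that $\varepsilon_i-\sum_{j\ne i}\Omega_{ij}a_j$ is parallel to $a_i$, and we choose $\Omega_{ii}$ to resolve it.

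By Chernoff's bound, we may assume that all degrees in $G[I]$ are at most $2\rho k$. The absolute row sums of $\Omega$ are then at most $\bar\varepsilon+4\rho kh\le9\bar\varepsilon/\mu$. For large $C_\lambda$, condition 2 gives

$$\omega=\|\Omega\|\le c/4,\qquad\bar\varepsilon\le c/4.\tag{A8}$$

### E.2 The outliers

Put $\delta=200cN/k$. Define a symmetric $N\times N$ matrix $M$ by $M_{ij}=g_{ij}/\rho$ if $i\ne j$ and $\{i,j\}$ contains an outlier and is not a false match. Set $M_{ij}=0$ otherwise. Let $J$ have entries $0$ on $I\times I$ and $1$ elsewhere. Condition 3 gives $\|\mathbb EM-J\|\le k/100+1$.

We use the following bound [20, Corollary 3.12 and Remark 3.13]. A symmetric $N\times N$ matrix with independent centered entries bounded by $L$, and with row sums of variances at most $v$, has norm $O(\sqrt v+L\sqrt{\log N})$ with probability at least $1-N^{-2}$. For $M-\mathbb EM$ we may take $v=N/\rho$ and $L=1/\rho$. With Chernoff's bound, we may thus assume

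$$\|M-J\|\le\frac k{50},\qquad\sum_{i\in I}M_{ij}\ge0.9k\ \ (j\in O),\qquad\sum_jM_{ij}\le2N\ \ (\text{all }i).$$

On the support of $M$, we have $|\Delta_{ij}|\ge\delta-2\bar\varepsilon\ge\delta/2$. Lemma A2 with $B\le2$ and the Cauchy–Schwarz inequality give

$$\mathcal E:=\sum_{i,j}M_{ij}|\langle x_i,x_j\rangle|\le\frac{32N}\delta\,Y\sqrt{U^2+X^2}\le0.08k\Big(\frac{Y^2}{c^2}+U^2+X^2\Big).$$

Let $\bar u=\sum_Iu_i$ and $\bar x=\sum_Ox_j$. Let $\mathcal E_1$ and $\mathcal E_2$ be the parts of $\mathcal E$ from $I\times O$ and $O\times O$. From $\|x_j\|^2=\langle u_i,x_j\rangle+\langle x_i,x_j\rangle$ we get

$$0.9kX^2\le\sum_{i\in I,\,j\in O}M_{ij}\|x_j\|^2\le\langle\bar u,\bar x\rangle+0.02kUX+\mathcal E_1.$$

Comparing $J$ with $M$ on $O\times O$, we also get

$$\langle\bar u,\bar x\rangle\le\tfrac14\|\bar u\|^2+\|\bar x\|^2\le\tfrac14kU^2+0.02kX^2+\mathcal E_2.$$

The last three displays combine to $0.79X^2\le0.34U^2+0.08Y^2/c^2$. Hence

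$$c^2X^2\le\tfrac12c^2U^2+\tfrac14Y^2.$$

Insert this, (A8), and Lemma A1(1) into (A3):

$$\operatorname{cost}(W)-\hat f\ge\tfrac12Y^2-\tfrac c2YU+\tfrac7{16}c^2U^2.$$

This form is positive definite, so the exactness criterion applies. $\square$

## F. Proof of Proposition 12

A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves two parts $S_1,S_2$, each of size at most $2N/3$, with no edges between them [22]. Here both parts have at least $N/4$ vertices.

Let $\beta=\frac{6c}\alpha\sqrt{(w+1)/N}$, and for small $c$ choose a rotation $R_1$ with $\|R_1-\mathrm I_3\|=\beta$. Take $R^\circ=\mathrm I_3$. Set $b_i=R_1a_i$ on $S_1$ and $b_i=a_i$ elsewhere. The noise is at most $\beta$. On $S_1\cup S_2$, it lies within $O(\beta^2)$ of the flex that rotates $S_1$ and fixes $S_2$. By Lemma A3,

$$f_G\le(w+1)c^2+O(c^3).$$

Every rotation $R$ is at distance at least $\beta/2$ from $R_1$ or from $\mathrm I_3$. For rotations $R,R'$ we have $|(R-R')a|=\|R-R'\|\,|n\times a|$, where $n$ is the axis of $R^{\mathsf T}R'$. So at least $N/4-N/8$ residuals have size at least $\alpha\beta/2$. Since $\alpha\beta/2<c$,

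$$f^\star\ge\frac{N\alpha^2\beta^2}{32}=\frac98(w+1)c^2.$$

Thus the relaxation is not tight for small $c$, and $\beta_G(c)\le\beta$. $\square$
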